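# Optimal correction of the perturbed Gauss-Newton method by forward model runs

Claude

*Autonomous unpublished manuscript*

## Abstract

In incremental variational data assimilation, the Jacobian in the Gauss-Newton method is replaced by an approximation with some error $\delta$. The limit of the iteration then generally misses the least squares solution by an amount of order $\delta$. Here we determine how much of this error can be removed by $N$ runs of the exact forward model and a fixed number $q\ge0$ of runs of the exact adjoint. The model is treated as a black box, arithmetic is exact, and all adaptive randomized methods are allowed.

Firstly, we consider nonlinear problems in $n$ unknowns, with $p$ bounded derivatives, for which the perturbed iteration is a well-conditioned contraction. For small $\delta$, large $n$ and $C\log(1/\delta)\le N\le n^{1-1/p}$, we find the minimax errors up to constant factors. The error in the Euclidean norm remains of order $\delta^{q+1}$. In contrast, the root mean square error in every fixed linear functional of the solution can be reduced to order $\delta^{q+j+1}$, for $1\le j<p$. This takes about $n^{1-1/j}$ forward runs, and the exponent cannot be lowered.

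Secondly, for linear problems in standard Tikhonov form, with a Jacobian error of any size, we obtain the best attainable accuracy as $n\to\infty$ in closed form. For linear functionals, a budget of $n^{1-1/j}\ll N=O(n^{1-1/(j+1)})$ forward runs is worth exactly $j$ adjoint runs.

**Keywords** Nonlinear least squares problems; approximate Jacobian; adjoint-free methods; oracle complexity; variational data assimilation

## 1 Introduction

Most solvers for large instances of the nonlinear least squares problem (NLSP)

$$\min_x\ \phi(x)=\tfrac12\|f(x)\|^2,\qquad x\in\mathbb R^n,\quad f(x)\in\mathbb R^m, \tag{1}$$

are variants of the Gauss-Newton iteration. In incremental variational data assimilation [6], $f$ is evaluated by running the full forecast model. Its Jacobian $J$ is replaced by a cheaper approximation $\tilde J$ whose transpose, or adjoint, is available. Gratton, Lawless and Nichols [10] gave conditions under which the resulting perturbed Gauss-Newton (PGN) method converges. The limit does not in general solve (1). If $\tilde J$ differs from $J$ by $\delta$, their Theorem 7 bounds the discrepancy by a quantity of order $\delta$.

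It is natural to ask whether this error is the unavoidable price of doing without the exact adjoint. The exact function is available, and $n+1$ evaluations would give $J$ by finite differences. In applications $n$ is far too large for this, so the question is what can be done with $N\ll n$ evaluations. Lower bounds for transpose-free linear algebra [8, 11] suggest that little is possible.

Here we show that the answer depends on how the error is measured. We allow $N$ evaluations of $f$ and a fixed number $q$ of exact adjoint runs, where $q$ may be zero. We assume that the PGN iteration is a well-conditioned contraction, that the problem has $p$ bounded derivatives, and that $J-\tilde J$ and its derivatives are bounded by a small $\delta$. For large $n$ and $C\log(1/\delta)\le N\le n^{1-1/p}$, the best worst-case Euclidean error is then of order $\delta^{q+1}$, whatever the value of $N$. For linear functionals of the solution, such as a spatial average or a model parameter, the best worst-case error is instead of order

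$$\delta^{q}\sum_{i=1}^{p}\delta^{i}\min\Big\{1,\Big(\frac{n^{i-1}}{N^{i}}\Big)^{1/2}\Big\}. \tag{2}$$

One order of accuracy is thus gained as $N$ passes each of the scales $1,\ n^{1/2},\ n^{2/3},\ n^{3/4},\dots$. For linear problems in standard form we also find the exact limiting accuracy, without assuming that the Jacobian error is small.

Section 2 gives the assumptions and reviews earlier work, and Section 3 defines the corrected algorithms. Upper bounds on their errors are derived in Section 4. In Section 5 we prove matching lower bounds for all methods and obtain the main results, Theorems 6, 7 and 8. An example and the conclusions follow.

## 2 Perturbed Gauss-Newton Method

We first describe the problems and the methods to be compared, and then recall the closest existing results.

### 2.1 Statement of the problem

Vectors carry the Euclidean norm, and linear and multilinear maps carry the induced norms. The PGN method is the fixed-point iteration for the map

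$$\tilde G(x)=x-(\tilde J(x)^T\tilde J(x))^{-1}\tilde J(x)^Tf(x).$$

We fix integers $p\ge2$, $q\ge0$ and constants $\Lambda\ge2$, $0<\nu<1$. On the closed unit ball $\mathcal D\subset\mathbb R^n$ we assume:

**A1.** $f$ and $\tilde J$ are infinitely differentiable, they and their derivatives up to order $p$ have norm at most $\Lambda$, and $\|(\tilde J^T\tilde J)^{-1}\|\le\Lambda$;

**A2.** $\|\tilde G'(x)\|\le\nu$ and $\|\tilde G(0)\|\le(1-\nu)/2$;

**A3.** $J-\tilde J$ and its derivatives up to order $p$ have norm at most $\delta$.

The letters $c$ and $C$ denote positive constants that depend only on fixed parameters such as $p,q,\Lambda,\nu$, and never on $n,m,N$ or $\delta$. The same applies to the thresholds implied by "sufficiently small" and "sufficiently large".

The part of the gradient neglected by the PGN method is represented by

$$H(x)=-(\tilde J(x)^T\tilde J(x))^{-1}(J(x)-\tilde J(x))^Tf(x). \tag{3}$$

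This function and its derivatives up to order $p$ are bounded by $C\delta$, and

$$\tilde G(x)+H(x)=x-(\tilde J^T\tilde J)^{-1}\nabla\phi(x).$$

For sufficiently small $\delta$ this map is a contraction of $\mathcal D$ into itself, so $\phi$ has a unique stationary point $x^*$ in $\mathcal D$. It is a local minimizer, since the eigenvalues of $(\tilde J^T\tilde J)^{-1}\nabla^2\phi$ at $x^*$ lie in $(0,2)$.

### 2.2 Methods and their errors

A *method* knows $\tilde J$ completely. It learns about $f$ through at most $N$ *forward runs*, each returning $f(x)$, and at most $q$ *adjoint runs*, each returning $J(x)^Tw$. The arguments may be chosen adaptively and at random. Arithmetic is exact and is not counted.

For the output $\hat x$ we define the *strong* and *weak* errors

$$e_s=\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2},\qquad e_w=\max_{\|u\|=1}\big(\mathbb E\,|u^T(\hat x-x^*)|^2\big)^{1/2},$$

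where the expectation is over the random choices of the method. Thus $e_s^2$ is the trace, and $e_w^2$ the largest eigenvalue, of $\mathbb E(\hat x-x^*)(\hat x-x^*)^T$. The two errors coincide for deterministic methods. The minimax errors $e_s^*$ and $e_w^*$ are obtained by taking the supremum over all problems satisfying **A1.**–**A3.**, with any $m$, and then the infimum over all methods.

### 2.3 Earlier results

First order bounds on the effect of an approximate adjoint are given in [10] and, for linear problems, in [9]. A product with the adjoint can be estimated without bias from forward products in random directions, as in the adjoint-free least squares solver of [14]. On the other hand, a transpose-free solver needs at least $n/2$ products in the worst case to solve a linear system to small normwise error [8]. Further obstructions, including some for least squares, are established in [11].

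The exponents $1-1/j$ occur in other settings, notably the sketching of Schatten norms [13] and the Forrelation problem [1, 3]. The work closest to our upper bounds is that of Kong and Valiant [12]. They estimate the residual variance in linear regression from a sublinear number of independent samples, by combining polynomial approximation with unbiased estimates of monomials, and they give lower bounds in that sampling model. We use the same principle, applied to the solution of a nonlinear problem.

For the lower bounds we borrow a device of Montanaro and Shao [15], who encode a best approximation problem in a tridiagonal matrix and attach operators to its edges. Their results concern queries to the entries of a sparse matrix. The main new step here is Theorem 5, which controls an arbitrary adaptive mixture of many forward runs and a few adjoint runs.

## 3 Corrected Gauss-Newton Algorithms

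The correction is made in two stages. The adjoint runs, if there are any, are used first. The remaining error is then expanded in a series whose terms are estimated by forward runs.

### 3.1 Correction by adjoint runs

Let $K=\lceil(q+p)\log\delta/\log\nu\rceil$. For $\|y\|\le(1-\nu)/4$, let $X(y)$ be the result of $K$ steps of the shifted PGN iteration $x\mapsto\tilde G(x)+y$, started at $x=0$. By **A2.** the iterates have norm at most $3/4$. We put

$$\Psi(y)=H(X(y)).$$

An evaluation of $X$ takes $K$ forward runs, and an evaluation of $\Psi$ also takes an adjoint run. We shall see that $\Psi$ has a fixed point $y^*$ and that $X(y^*)$ is very close to $x^*$. The first stage makes $q$ iterations of $\Psi$ from $y=0$, and we call the result $\bar y$.

### 3.2 Correction by forward runs

We join $\bar y$ to $y^*$ by the curve

$$y(t)=\bar y+t\,\big(\Psi(y(t))-\bar y\big),\qquad 0\le t\le1. \tag{4}$$

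Its Taylor coefficients at $t=0$ are

$$a_1=\Psi(\bar y)-\bar y,\qquad a_i=\sum_{i_1+\dots+i_l=i-1}\frac1{l!}\Psi^{(l)}(\bar y)[a_{i_1},\dots,a_{i_l}]\quad(i\ge2). \tag{5}$$

The Taylor polynomial of $X(y(t))$ of degree $j$, evaluated at $t=1$, is

$$\bar x_j=X(\bar y)+\sum_{i_1+\dots+i_l\le j}\frac1{l!}X^{(l)}(\bar y)[a_{i_1},\dots,a_{i_l}]. \tag{6}$$

The sums run over all $l\ge1$ and all ordered tuples of positive integers.

The vectors $a_i$ involve the adjoint. For a given vector $g$, however, (3) shows that the scalar $g^T\Psi(y)$ involves $J$ only through one directional derivative of $f$. We therefore introduce the *sketch*

$$S=\frac1k\sum_{b=1}^k g_bg_b^T,\qquad g_1,\dots,g_k\ \text{independent}\ \mathcal N(0,I_n).$$

It satisfies $\mathbb ES=I$, and $S\Psi(y)$ can be found from forward runs alone.

**Corrected Gauss-Newton Algorithm (CGN)**

Step 0 : Choose integers $0\le j\le p-1$ and $1\le k\le n$, and set $\bar y=0$.

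Step 1 : Repeat $q$ times:

Step 1.1 : Compute $X(\bar y)$ by the shifted PGN iteration.

Step 1.2 : Replace $\bar y$ by $H(X(\bar y))$, using one adjoint run.

Step 2 : To draw a sample $\hat a_i$, evaluate the right side of (5) with each argument $a_{i_b}$ replaced by a new independent sample $\hat a_{i_b}$, and multiply by a new independent sketch $S$.

Step 3 : Return the value $\hat x$ of (6) with each argument replaced by a new independent sample.

□

*Remarks:* The derivatives of $X$ and of $g^T\Psi$ are needed only along given vectors. A derivative of order $l<p$ is obtained from a difference quotient on $2^l$ points, and a directional derivative of $f$ from two points. These quotients can be made as accurate as we please by reducing the step sizes, without further runs. Independent samples are required because repeating a random argument in a multilinear map would introduce a bias.

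### 3.3 Linear problems

Exact constants will be obtained for the *standard form*

$$f(x)=\begin{pmatrix}x\\Zx-r\end{pmatrix},\qquad\tilde J=\begin{pmatrix}I\\0\end{pmatrix},\qquad Z\in\mathbb R^{n\times n},\quad\|Z\|\le\tau,\quad\|r\|\le1. \tag{7}$$

Here $\tau>0$ is arbitrary, $r$ is known, and **A1.**–**A3.** are not assumed. A forward run is a product with $Z$ and an adjoint run is a product with $Z^T$. The PGN method returns $0$, whereas $x^*=(I+Z^TZ)^{-1}Z^Tr$.

Let $h(\sigma)=\sigma/(1+\sigma^2)$. Let $P_d(\sigma)=\sum_{i=1}^dc_i\sigma^{2i-1}$ be the best uniform approximation of this form to $h$ on $[-\tau,\tau]$, and let $\varepsilon_d$ be its error. In particular $P_0=0$. With $d=q+j$, the *linear CGN method* returns

$$\hat x=\sum_{i=1}^dc_iz_i,\qquad z_1=S_1Z^Tr,\quad z_{i+1}=S_{i+1}Z^TZz_i, \tag{8}$$

where $S_i=I$ for $i\le q$ and the other $S_i$ are independent sketches. Since $g^TZ^Tw=(Zg)^Tw$, this takes $q$ adjoint runs and at most $d+jk$ forward runs.

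## 4 Accuracy of Corrected Methods I: Upper Bounds

Each sketch increases the length of a vector by a factor of about $(n/k)^{1/2}$. The added noise is spread over all $n$ directions, however, so a fixed functional sees little of it. We first make this precise and then apply it to the two algorithms.

### 4.1 Propagation of the sampling error

For $\omega\ge1$, we say that a random vector $Y\in\mathbb R^n$ has *type* $(a,\omega)$ if

$$\|\mathbb EY\|\le a,\qquad\operatorname{Cov}Y\preceq a^2\frac{\omega}{n}I.$$

This implies $\mathbb E\|Y\|^2\le2a^2\omega$. A deterministic vector of norm at most $a$ has type $(a,1)$. A sum of a bounded number of vectors of type $(a,\omega)$ has type $(Ca,\omega)$.

**Theorem 1** *(i) Let $Y_1,\dots,Y_l$ be independent, of types $(\alpha_b,\omega_b)$, and let $B$ be an $l$-linear map into $\mathbb R^n$. Then $B[Y_1,\dots,Y_l]$ has type $(2^l\|B\|\prod\alpha_b,\ \prod\omega_b)$.*

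*(ii) Let $Y$ have type $(a,\omega)$ and let $S$ be an independent sketch with $k\le n$. Then $SY$ has the same mean as $Y$ and has type $(3a,\ \omega n/k)$.*

**Proof of Theorem 1 :** In (i) the mean is $B[\mathbb EY_1,\dots,\mathbb EY_l]$. The Efron–Stein inequality [5, Theorem 3.1] bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. For a unit vector $u$ it gives

$$\operatorname{Var}\big(u^TB[Y_1,\dots,Y_l]\big)\le\|B\|^2\sum_b\frac{\alpha_b^2\omega_b}{n}\prod_{b'\ne b}\mathbb E\|Y_{b'}\|^2\le\frac{l\,2^{l-1}\|B\|^2}{n}\prod_b\alpha_b^2\omega_b .$$

For (ii), we have $\operatorname{Cov}(gg^Ty)=\|y\|^2I+yy^T$ for fixed $y$. Hence

$$\operatorname{Cov}(SY)\preceq\operatorname{Cov}Y+\frac2k\,\mathbb E\|Y\|^2I\preceq\frac{5a^2\omega}{k}I .$$

□

### 4.2 Accuracy of the CGN method

**Theorem 2** *Let assumptions* **A1.**–**A3.** *hold with $\delta$ sufficiently small. With sufficiently small difference steps, the CGN method uses $q$ adjoint runs and at most $C(k+\log(1/\delta))$ forward runs, and satisfies*

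$$e_w\le C\delta^{q+j+1}+C\sum_{i=1}^j\delta^{q+i}\Big(\frac{n^{i-1}}{k^i}\Big)^{1/2}. \tag{9}$$

*For $j=0$ the method is deterministic and $e_s\le C\delta^{q+1}$.*

**Proof of Theorem 2 :** Let $X_\kappa(y)$ be the $\kappa$-th shifted PGN iterate. For $1\le i\le p$ the chain rule gives

$$\|X^{(i)}_{\kappa+1}\|\le\nu\|X^{(i)}_\kappa\|+C,$$

where $C$ involves only the derivatives of $\tilde G$ and bounds on the lower derivatives of $X_\kappa$. By induction on $i$, the derivatives of $X$ up to order $p$ are bounded independently of $K$. Therefore $\Psi$ and its derivatives up to order $p$ are bounded by $C\delta$.

It follows that $\Psi$ is a contraction with a fixed point $y^*$, that (4) defines a smooth curve with $y(1)=y^*$, and that $\|a_1\|\le C\delta^{q+1}$. The contraction $\tilde G+H$ takes $X_K(y^*)$ to $X_{K+1}(y^*)$, and these points are at most $\nu^K$ apart. Hence

$$\|X(y^*)-x^*\|\le C\nu^K\le C\delta^{q+p}. \tag{10}$$

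We next show that

$$\|y^{(i)}(t)\|\le C\delta^{q+i},\qquad 1\le i\le p,\quad 0\le t\le1. \tag{11}$$

Put $v(t)=\Psi(y(t))-\bar y$, so that $y-\bar y=tv$ and $y^{(i)}=iv^{(i-1)}+tv^{(i)}$. From $\|v\|\le\|a_1\|+C\delta\|v\|$ we obtain $\|v\|\le C\delta^{q+1}$. Suppose that (11) holds for all orders below $i$. Each term in a derivative of $v$ contains one derivative of $\Psi$, together with derivatives of $y$ whose orders add up to the order in question. Thus

$$\|v^{(i-1)}\|\le C\delta^{q+i},\qquad\|v^{(i)}\|\le C\delta\|y^{(i)}\|+C\delta^{q+i+1},$$

and (11) follows for order $i$.

By (11), the derivative of $X(y(t))$ of order $j+1$ is bounded by $C\delta^{q+j+1}$. Taylor's theorem and (10) then give $\|\bar x_j-x^*\|\le C\delta^{q+j+1}$.

Suppose first that the derivatives in the algorithm are exact. By independence, $\mathbb E\hat a_i=a_i$ and $\mathbb E\hat x=\bar x_j$. By Theorem 1 and induction, $\hat a_i$ has type $(C\delta^{q+i},(n/k)^i)$. Each term of $\hat x$ with $i_1+\dots+i_l=i$ has this type too. Its standard deviation in any unit direction is therefore at most $C\delta^{q+i}(n^{i-1}/k^i)^{1/2}$, which proves (9).

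For each realization of the Gaussian vectors, the derivative bounds above allow the difference steps to be chosen so that $\hat x$ changes by at most $\delta^{q+p}$. This preserves (9). Finally, $X$ is evaluated at a bounded number of points, and at each of these at most $k$ directional derivatives of $f$ are taken. The number of forward runs is thus at most $C(K+k)$.

□

We remark that the theorem also controls the maximum norm. Each component of $\hat x$ is within $2e_w$ of its true value with probability at least $3/4$. If Step 3 is repeated $C\log n$ times and componentwise medians are taken, then all components have this accuracy simultaneously with probability at least $1-1/n$.

### 4.3 Accuracy of the linear CGN method

**Theorem 3** *Fix $\tau>0$ and $q,j\ge0$. For the problems (7) and $k\le n$, the method (8) satisfies*

$$\|\mathbb E\hat x-x^*\|\le\varepsilon_{q+j},\qquad\operatorname{Cov}\hat x\preceq C\,\frac{n^{j-1}}{k^j}\,I. \tag{12}$$

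*For $d\ge1$ we have*

$$\varepsilon_d=\frac{2\rho^{2d+1}}{(1+\rho^2)^2},\qquad\rho=\frac{\tau}{1+\sqrt{1+\tau^2}}. \tag{13}$$

*For $d\ge0$, the error $h-P_d$ takes the values $\pm\varepsilon_d$ alternately at $2d+2$ points of $[-\tau,\tau]$ placed symmetrically about zero.*

**Proof of Theorem 3 :** The bound on the mean follows from the singular value decomposition of $Z$, and the bound on the covariance follows from Theorem 1.

The remaining statements are of a classical kind [2], and we verify them directly. With $z=e^{\mathrm it}$,

$$h(\tau\cos t)=\frac{2\rho(1-\rho^2)}{1+\rho^2}\operatorname{Re}\frac{z}{1+\rho^2z^2}.$$

For $d\ge1$ consider

$$\beta(z)=z^{2d-1}\frac{z^2+\rho^2}{1+\rho^2z^2}=\rho^2z^{2d-1}+(1-\rho^4)\frac{z^{2d+1}}{1+\rho^2z^2}.$$

Let $\varepsilon$ denote the right side of the formula for $\varepsilon_d$ in (13). Comparison of the power series shows that $h(\tau\cos t)-(-1)^d\varepsilon\operatorname{Re}\beta(z)$ is an odd polynomial in $\cos t$ of degree at most $2d-1$.

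On the unit circle $|\beta|=1$, and $\arg\beta$ increases from $0$ to $(2d+1)\pi$ as $t$ goes from $0$ to $\pi$. The error of this polynomial therefore equioscillates at $2d+2$ points, and the polynomial is $P_d$ by the alternation theorem. The points are symmetric because the error is odd. For $d=0$ the two points are $\pm\min\{\tau,1\}$.

□

### 4.4 Summary

Each adjoint run removes one term of the error expansion. A further $j$ terms are removed from the mean by sketches, and the resulting weak sampling error tends to zero once $k\gg n^{1-1/j}$. We next show that this use of the runs is optimal.

## 5 Accuracy of Corrected Methods II: Lower Bounds

We construct random linear problems in which part of the solution lies at the end of a chain of Gaussian matrices, and we bound how far along this chain any method can see. The nonlinear and the linear lower bounds are both deduced from this estimate.

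We use the following fact [7, Theorem II.13]. With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in

$$[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]. \tag{14}$$

### 5.1 A family of hard problems

Fix $d\ge0$ and put $L=2d+1$. We start from a tridiagonal matrix of the kind used in [15]. Let $\sigma_0<\dots<\sigma_L$ be the alternation points of Theorem 3, and give $\sigma_a$ a probability $\pi_a$ proportional to $\prod_{b\ne a}|\sigma_a-\sigma_b|^{-1}$. Let $T$, indexed by $0,\dots,L$, be the Jacobi matrix of the orthonormal polynomials of this measure. Its off-diagonal entries $b_1,\dots,b_L$ are positive, its diagonal vanishes by symmetry, and $\|T\|\le\tau$.

The sum $\sum_a\pi_a(-1)^aP(\sigma_a)$ is a multiple of a divided difference of order $L$, so it vanishes when $\deg P<L$. The orthonormal polynomial of degree $L$ therefore has the values $\pm(-1)^a$ at the nodes, and

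$$|h(T)_{L0}|=\Big|\sum_a\pi_a(-1)^a(h-P_d)(\sigma_a)\Big|=\varepsilon_d. \tag{15}$$

For a constant $0<\gamma<1/4$, we introduce *layers* $\mathbb R^{n_l}$, with $n_0=1$ and $n_l=\lfloor\gamma^{L-l}n/2\rfloor$ for $1\le l\le L$. Let $W_l\in\mathbb R^{n_l\times n_{l-1}}$ be independent matrices with independent $\mathcal N(0,1/n_l)$ entries, and put

$$w_0=1,\qquad w_l=W_lw_{l-1}.$$

Let $M$ be the symmetric block tridiagonal matrix with zero diagonal blocks and

$$M_{l,l-1}=\frac{b_l}{1+2\sqrt\gamma}\,W_l .$$

We take the odd layers as the unknowns and the even layers as the data. The matrix $Z$ is the part of $M$ that maps odd layers to even layers, padded with zeros to size $n\times n$, and $r$ is the unit vector of layer $0$. Then $x^*=h(M)r$. We write $x_{[L]}$ for the part of a vector $x$ in layer $L$.

**Theorem 4** *Let $\bar\tau>0$ and $0<\eta<1$. There exists $\gamma$, depending only on $d,\bar\tau,\eta$, such that with probability tending to one as $n\to\infty$, for all $0<\tau\le\bar\tau$,*

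$$\|Z\|\le\tau,\qquad\|x^*_{[L]}-\varepsilon_du_*\|\le\eta\,\varepsilon_d, \tag{16}$$

*where $u_*=\pm w_L/\|w_L\|$, the sign being that of $h(T)_{L0}$.*

**Proof of Theorem 4 :** By (14), with probability tending to one, all singular values of all the $W_l$ lie within $2\sqrt\gamma$ of one. The norms of the blocks of $M$ are then bounded by the entries of $T$, so $\|Z\|=\|M\|\le\tau$.

Let $O_l$ be the isometric polar factor of $W_l$, and let $M^\circ$ be formed in the same way as $M$ from the blocks $b_lO_l$. The same comparison with $T$ gives $\|M^\circ\|\le\tau$ and $\|M-M^\circ\|\le4\sqrt\gamma\,\tau$. The unit vectors $o_0=1$, $o_l=O_lo_{l-1}$ span an invariant subspace on which $M^\circ$ acts as $T$. Hence

$$(h(M^\circ)r)_{[L]}=h(T)_{L0}\,o_L,\qquad\|w_L-o_L\|\le C\sqrt\gamma .$$

The function $h(\sigma)$ differs from $(-1)^d\sigma^L/(1+\sigma^2)$ by a polynomial of degree less than $L$. Such a polynomial in $M$ or $M^\circ$, applied to $r$, does not reach layer $L$. Therefore

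$$\|(h(M)r-h(M^\circ)r)_{[L]}\|\le\|M^L(I+M^2)^{-1}-(M^\circ)^L(I+(M^\circ)^2)^{-1}\|\le4\sqrt\gamma\,(L+2\tau^2)\tau^L.$$

By (13), and since $\varepsilon_0\ge h(\tau)$, we have $\varepsilon_d\ge c\tau^L$ for $\tau\le\bar\tau$. The result follows from (15) on taking $\gamma$ small.

□

### 5.2 Information obtained by a method

To *probe* layer $l$ with a vector $v$ is to learn $W_l^Tv$ and $W_{l+1}v$, whichever are defined. A forward run can be answered by one probe of each odd layer, and an adjoint run by one probe of each even layer. We give the method all this information. The *history* consists of the answers together with the random choices of the method.

By Gram–Schmidt we may take the probes of each layer to be orthonormal. A redundant probe is replaced by a new orthogonal one if such a vector exists. We let $\Pi_l$ be the orthogonal projector onto the span of the probes made so far in layer $l$, and put

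$$\bar W_l=W_l-(I-\Pi_l)W_l(I-\Pi_{l-1}).$$

This matrix is determined by the history. Conditionally on the history, the $W_l$ are jointly distributed as

$$\bar W_l+(I-\Pi_l)W_l'(I-\Pi_{l-1}), \tag{17}$$

where the $W_l'$ are new independent copies. This is the usual Gaussian conditioning principle, as used for example in [4]. It follows by induction on the probes. Given the past, each probe reveals fixed linear functionals of a Gaussian array and leaves the orthogonal part independent.

We assume $1\le N\le n_1$ and write $\theta=(N/n)^{1/2}$. The notation $Y=O_P(a)$ means that for each $\beta>0$ there is a $C$, depending only on $\beta,d,q,\gamma$, such that $\mathbb P(|Y|>Ca)\le\beta$ for all large $n$, all such $N$ and all methods. By (14), $\|W_l\|$, $\|\bar W_l\|$ and $\|w_l\|$ are $O_P(1)$.

If $\Gamma$ and $\Gamma'$ are independent $n_l\times N$ matrices, $l\ge1$, each with independent centred Gaussian entries of a common variance $O(1/n)$, then also

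$$\|\Gamma^T\Gamma'\|=O_P(\theta). \tag{18}$$

Indeed, $\|\Gamma\|=O_P(1)$, and the coordinates of $\Gamma'$ in the range of $\Gamma$ form an $N\times N$ Gaussian matrix.

**Theorem 5** *Let $1\le i\le d+1$ and $0\le s\le q$. Let $u$ be a unit vector in layer $2i-1$ determined by a history of at most $N$ forward runs and at most $s$ adjoint runs, made in any order. Then*

$$u^Tw_{2i-1}=O_P\big(\theta^{\max\{i-s,0\}}+n^{-1/2}\big). \tag{19}$$

**Proof of Theorem 5 :** By appending runs, we may assume that exactly $N$ forward runs and $s$ adjoint runs are made. At any stage, if $v$ lies in layer $l$ and is determined by the history, then

$$v^Tw_l=(\bar W_l^Tv)^Tw_{l-1}+\|v\|\,O_P(n^{-1/2}). \tag{20}$$

To see this, condition on the history and on $W_1,\dots,W_{l-1}$. By (17), the remainder is then a centred Gaussian variable of variance at most $\|v\|^2\|w_{l-1}\|^2/n_l$.

The proof is by induction on $i$, for all $s$ and all methods at once. For $i=1$ and $s\ge1$ the claim follows from $\|w_1\|=O_P(1)$. For $i=1$ and $s=0$ we have $\bar W_1=\Pi_1W_1$. The coordinates of this vector along the probes are $N$ independent $\mathcal N(0,1/n_1)$ variables, so $\|\bar W_1\|=O_P(\theta)$ and (20) gives the claim.

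Now let $i\ge2$ and $l=2i-2$, and write $A=W_{l+1}$, $B=W_l$ and $\Pi=\Pi_l$. Let the columns $v_a$ of $V$ be the probes of layer $l+1$, and the columns $u_a$ of $U$ the probes of layer $l-1$. Let $y_1,\dots,y_s$ be the probes of layer $l$, so that $\Pi=\sum_ty_ty_t^T$. Denote by $\Pi^{a}$ the value of this projector at the time of the $a$-th forward run, and define matrices $\Xi$ and $\Upsilon$ with columns

$$\xi_a=(I-\Pi^a)A^Tv_a,\qquad\zeta_a=(I-\Pi^a)Bu_a,\qquad a=1,\dots,N.$$

By (17), each of these columns is, given the past, the projection by $I-\Pi^a$ of a new isotropic Gaussian vector. We complete it by adding an independent Gaussian vector of the same variance in the range of $\Pi^a$. The completed columns form independent Gaussian matrices $\Gamma$ and $\Gamma'$. The added parts have expected squared Frobenius norm at most $CsN/n$. Hence, by (18),

$$\|\Xi\|,\ \|\Upsilon\|=O_P(1),\qquad\|\Xi^T\Upsilon\|=O_P(\theta). \tag{21}$$

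At the end of the history we have

$$\bar A=A\Pi+VV^TA(I-\Pi),\qquad\bar B=\Pi B+(I-\Pi)BUU^T.$$

Since $(I-\Pi)(I-\Pi^a)=I-\Pi$, it follows that

$$\bar A\bar B=A\Pi B+V\Xi^T(I-\Pi)\Upsilon U^T.$$

Applying (20) twice and expanding $\Pi$, we obtain

$$
\begin{aligned}
u^Tw_{l+1}={}&(U\Upsilon^T\Xi V^Tu)^Tw_{l-1}+\sum_{t=1}^s(u^TAy_t)\,y_t^Tw_l\\
&-\sum_{t=1}^s(u^TV\Xi^Ty_t)\,(U\Upsilon^Ty_t)^Tw_{l-1}+O_P(n^{-1/2}).
\end{aligned}
\tag{22}
$$

In the first term, the vector $U\Upsilon^T\Xi V^Tu$ is determined by the history and has norm $O_P(\theta)$, by (21). The induction hypothesis, applied to its direction, bounds this term by $O_P(\theta^{1+\max\{i-1-s,0\}}+n^{-1/2})$.

In the two sums, the coefficients $u^TAy_t$ and $u^TV\Xi^Ty_t$ are $O_P(1)$. The vector $y_t$ is determined before the $t$-th adjoint run is answered. So is $U\Upsilon^Ty_t$, because every later column $\zeta_a$ is orthogonal to $y_t$. Moreover, (20) applied at that earlier stage expresses $y_t^Tw_l$, up to $O_P(n^{-1/2})$, as the inner product of $w_{l-1}$ with a vector known at that stage.

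Each summand therefore involves the inner product of $w_{l-1}$ with a vector of norm $O_P(1)$ that is determined by at most $s-1$ adjoint runs. By the induction hypothesis it is

$$O_P\big(\theta^{\max\{(i-1)-(s-1),0\}}+n^{-1/2}\big).$$

Substitution in (22) proves (19).

□

The theorem shows that each odd layer costs a factor $\theta$ in correlation, and that an adjoint run cancels at most one such factor.

### 5.3 Minimax errors for nonlinear problems

**Theorem 6** *Consider the problems satisfying* **A1.**–**A3.***, with $\delta$ sufficiently small and $n$ sufficiently large. There are constants $c_0,C_0>0$ such that, if $1\le N\le c_0n$, then*

$$e_s^*\ge c\,\delta^{q+1},\qquad e_w^*\ge c\sum_{i=1}^p\delta^{q+i}\min\Big\{1,\Big(\frac{n^{i-1}}{N^i}\Big)^{1/2}\Big\}. \tag{23}$$

*If $C_0\log(1/\delta)\le N\le n^{1-1/p}$, then both bounds hold, and each is attained up to a constant factor by a CGN method.*

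**Proof of Theorem 6 :** We first treat the linear problems (7) with $\tau\le1$. Fix $1\le i\le p$ and use the construction of Section 5.1 with $d=q+i-1$, $\bar\tau=1$ and $\eta=1/4$. Suppose that a method has weak error at most $e$ on all the problems (7). On each such problem, $\mathbb E\|\hat x-x^*\|^2\le ne^2$.

The vector $u_*$ is fixed once the problem has been drawn. By Markov's inequality and Theorems 4 and 5, there is therefore a positive probability that (16) holds together with

$$\|\hat x-x^*\|\le4\sqrt n\,e,\qquad|u_*^T(\hat x-x^*)_{[L]}|\le4e,\qquad|u_*^T\hat x_{[L]}|\le C(\theta^i+n^{-1/2})\|\hat x_{[L]}\|.$$

These inequalities give

$$\tfrac34\varepsilon_d-4e\le C(\theta^i+n^{-1/2})\,(2\varepsilon_d+4\sqrt n\,e). \tag{24}$$

For $c_0$ small and $n$ large we have $C(\theta^i+n^{-1/2})\le1/8$. Since $\sqrt n\,\theta^i=(N^i/n^{i-1})^{1/2}$ and $\varepsilon_d\ge c\tau^{2d+1}$, it follows that

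$$e\ge c\,\tau^{2(q+i)-1}\min\{1,(n^{i-1}/N^i)^{1/2}\}. \tag{25}$$

If $e$ bounds the strong error, then (24) holds with $e$ in place of $\sqrt n\,e$. Taking $i=1$ then gives $e\ge c\tau^{2q+1}$.

We now pass to nonlinear problems by compressing the data into a single scalar. For $Z$ and $r$ as in (7), put

$$f(x)=\begin{pmatrix}x\\\psi(x)\end{pmatrix},\qquad\psi(x)=\big(1+\|Zx-\tau r\|^2\big)^{1/2},\qquad\tilde J=\begin{pmatrix}I\\0\end{pmatrix}. \tag{26}$$

On $\mathcal D$, the derivatives of $\psi$ of orders $1$ to $p+1$ are bounded by $C\tau^2$, and $\tilde G=0$. Hence **A1.**–**A3.** hold if we choose $\tau^2=c\delta$.

The minimizer for (26) is $\tau$ times the minimizer for (7). A forward run for (26) requires one product with $Z$, and an adjoint run requires one product with each of $Z$ and $Z^T$. A method for the nonlinear problems thus yields a method for (7) with $N+q$ forward runs and $q$ adjoint runs. Multiplying the linear bounds by $\tau$, and taking the largest over $i$, gives (23).

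For the upper bounds we use Theorem 2 with $k=\lfloor cN\rfloor$. For the strong error we take $j=0$. For the weak error we let $j$ be the number of indices $i\ge1$ with $n^{i-1}/N^i<1$. This ratio increases with $i$ and is at least one at $i=p$, so $j\le p-1$. The right side of (9) is then at most a constant times the sum in (23).

□

We note three consequences.

1. *Cost of a given order.* Let $1\le j<p$ and $n\ge\delta^{-2j-2}$. As $\delta\to0$, the number of forward runs needed for a weak error $O(\delta^{q+j+1})$ is of exact order $\delta^{-2/j}n^{1-1/j}$. With $k$ of this size, every term of (9) is $O(\delta^{q+j+1})$. Conversely, the term $i=j$ of (23) requires this many runs. In particular, the first extra order has a cost independent of $n$.

2. *Need for randomization.* A deterministic method has $e_w=e_s$. It therefore cannot improve on the order $\delta^{q+1}$ with $N\le c_0n$. For $q=0$, this is the order of the bound in [10].

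3. *Stronger oracles.* The bounds (23) remain valid if a forward run may return an exact tangent linear product $J(x)v$, and an adjoint run may return the whole matrix $J(x)$. For (26), the former requires two products with $Z$, and the latter one product with each of $Z$ and $Z^T$.

### 5.4 Exact accuracy for linear problems

We now fix $\tau>0$ and $q\ge0$, and let $n\to\infty$. We say that $N=N(n)$ has *level* $j\ge1$ if

$$N/n^{1-1/j}\to\infty,\qquad N=O(n^{1-1/(j+1)}),$$

and that it has level $0$ if it is bounded and at least $\max\{q,1\}$. In either case

$$\theta^{j+1}=O(n^{-1/2}). \tag{27}$$

We call an accuracy $\varepsilon>0$ *attainable* if there are methods for which

$$\sup\ \mathbb P\big(|u^T(\hat x-x^*)|>\varepsilon\big)\to0,$$

where the supremum is over the problems (7) and over unit vectors $u$.

**Theorem 7** *For the problems (7), let $q$ adjoint runs be allowed and let $N$ have level $j\ge0$. Then every $\varepsilon>\varepsilon_{q+j}$ is attainable, and no $\varepsilon<\varepsilon_{q+j}$ is attainable.*

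**Proof of Theorem 7 :** Attainability follows from (12) and Chebyshev's inequality, with $k$ proportional to $N$ when $j\ge1$.

Conversely, suppose that $\varepsilon<\varepsilon_d$ is attainable, where $d=q+j$. We apply the methods to the problems of Section 5.1, with $\eta$ chosen so that $(1-\eta)\varepsilon_d>\varepsilon$.

Let $u$ be an independent, uniformly distributed unit vector in $\mathbb R^n$. Then $|u^T(\hat x-x^*)|\le\varepsilon$ with probability tending to one. On the other hand, for each $t>0$, conditionally on $\|\hat x-x^*\|\ge t\sqrt n$, this inequality fails with probability at least $\mathbb P(\sqrt n\,|u_1|>\varepsilon/t)$, which has a positive limit. Hence $\|\hat x-x^*\|/\sqrt n\to0$ in probability, and so $\|\hat x\|/\sqrt n\to0$ in probability.

By (27) and Theorem 5 with $i=d+1$ and $s=q$,

$$u_*^T\hat x_{[L]}=O_P(n^{-1/2})\,\|\hat x_{[L]}\|\to0\quad\text{in probability}.$$

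By (16), $u_*^Tx^*_{[L]}\ge(1-\eta)\varepsilon_d>\varepsilon$ with probability tending to one. This contradicts attainability in the direction $u_*$.

□

The threshold depends only on $q+j$. In this sense a budget of forward runs of level $j$ is worth exactly $j$ adjoint runs, whatever the size of the Jacobian error.

### 5.5 A single component named in advance

So far, one output has had to serve for all functionals. A method that knows the required functional can adapt its runs to it. We show that, without the adjoint, this advantage is worth exactly one more level.

**Theorem 8** *For the problems (7), let $q=0$ and let $N$ have level $j\ge1$. If $\varepsilon>\varepsilon_{j+1}$, then a prescribed component of $x^*$ can be estimated to within $\varepsilon$ with probability tending to one, uniformly over the problems. If $\varepsilon<\varepsilon_{j+1}$, this is impossible.*

**Proof of Theorem 8 :** Let $d=j+1$ and let $u$ be the coordinate vector concerned. We compute $Zu$ and the vectors $z_1,\dots,z_j$ of (8), and return

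$$(Zu)^T\Big(c_1r+\sum_{i=1}^jc_{i+1}Zz_i\Big),$$

where the $c_i$ are the coefficients of $P_d$. As in Theorem 3, the bias is at most $\varepsilon_d$ and the variance tends to zero.

For the lower bound we alter the last layer in Section 5.1. We make it one-dimensional, identify it with the prescribed component, and set

$$W_L=\pm w_{L-1}^T/\|w_{L-1}\|,$$

with an independent fair sign. The proof of Theorem 4 applies with $O_L=\pm o_{L-1}^T$, since $\|W_L\|=1$ and $\|W_L-O_L\|\le C\sqrt\gamma$. With probability tending to one, the problem belongs to (7) and $x^*_{[L]}$ is within $\eta\varepsilon_d$ of $\pm h(T)_{L0}$. For small $\eta$, an estimate with error at most $\varepsilon<\varepsilon_d$ would reveal the sign. We show that the sign cannot be found with probability tending to one, even if $W_L$ is given to the method.

For either sign and each odd $l<L$, the law of the matrices is invariant under $W_l\mapsto Q^TW_l$, $W_{l+1}\mapsto W_{l+1}Q$, where $Q$ is orthogonal. We may therefore insert an independent Haar matrix $Q$ in each such layer. It takes adaptively chosen orthonormal probes to a uniformly random orthonormal frame, whatever rule is used to choose them. Hence we may assume that the probes are the first $N$ coordinate vectors.

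The method then sees $W_L$ and data $\mathcal F$ that do not involve the sign. These data consist of the first $N$ rows $R_l$ of $W_l$ and the first $N$ columns $F_{l+1}$ of $W_{l+1}$, for odd $l<L$.

For such $l$, let $t_l$ consist of the first $N$ coordinates of $w_l$, and let $s_l$ be the norm of the remaining coordinates. Then

$$t_l=R_lw_{l-1},\qquad w_{l+1}=F_{l+1}t_l+s_lg_{l+1}, \tag{28}$$

where $g_{l+1}\sim\mathcal N(0,I/n_{l+1})$ is independent of $\mathcal F$ and of $w_1,\dots,w_l$. Put $\bar s_l=(1-N/n_l)^{1/2}$. Both $\|t_l\|$ and $s_l$ are products of independent scaled $\chi$ variables, so

$$\|t_l\|=O_P(\theta),\qquad s_l/\bar s_l=1+O_P(n^{-1/2}).$$

We compare (28) with the recursion in which each $s_l$ is replaced by $\bar s_l$. For $l<L-2$, the conditional law of $t_{l+2}$ is Gaussian in dimension $N$, and the replacement rescales its covariance. This changes the law by $O_P(\sqrt N\,n^{-1/2})=O_P(\theta)$ in total variation.

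For $l=L-2$, only the direction of $w_{l+1}$ is observed. This is also the direction of $(\bar s_l/s_l)F_{l+1}t_l+\bar s_lg_{l+1}$. The replacement shifts the mean of this vector by $O_P(\theta n^{-1/2})$, which again changes its law by $O_P(\theta)$. Coupling the steps in turn shows that the joint law of the observations changes by $o(1)$.

In the modified recursion, $w_{L-1}$ is Gaussian given $\mathcal F$. Its covariance satisfies $\Sigma\succeq(c/n)I$, and its mean is

$$\mu=F_{L-1}(R_{L-2}F_{L-3})\cdots(R_3F_2)\,t_1.$$

There are $d-1$ factors in parentheses, so (18) and (27) give $\|\mu\|=O_P(\theta^d)=O_P(n^{-1/2})$. Thus $\mu^T\Sigma^{-1}\mu=O_P(1)$. Every test between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(-\mu,\Sigma)$ therefore has error probability bounded away from zero. The same is true of every test that uses only the direction of the sample.

□

By the reduction (26), the barrier extends to the nonlinear problems. With $q=0$ and $N$ of level $j$, no method can estimate a prescribed component to within $c\delta^{j+2}$ with probability tending to one, uniformly over those problems.

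### 5.6 Summary

Within the stated range of $N$, the CGN methods are optimal up to constants for the nonlinear problems. For linear problems in standard form they attain the exact limiting accuracy. The scales $n^{1-1/j}$ persist even if only one number is to be computed.

## 6 Example

We illustrate the two kinds of error with a problem that has a single informative observation. In (7) let $\|r\|=1$ and $Z=\tau ra^T$, where $a$ is an unknown unit vector. Then $x^*=\tau a/(1+\tau^2)$. With $q=0$ and $j=1$, the algorithm of Section 3.2 returns $\hat x=\tau Sa$, and

$$e_w^2=\frac{\tau^6}{(1+\tau^2)^2}+\frac{2\tau^2}{k},\qquad e_s^2=\frac{\tau^6}{(1+\tau^2)^2}+\frac{(n+1)\tau^2}{k}.$$

For $\tau=0.1$ the PGN error is $0.099$. With $k=200$ the weak error falls to $0.010$ in every dimension, while for $n=10^8$ the strong error is about $71$. The corrected vector is thus a source of estimates of functionals, and should not be used as a model state.

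Table 1 gives the thresholds of Theorems 7 and 8 for $\tau=3/4$, evaluated from (13) with $\rho=1/3$. The worst-case PGN error in this case is $\varepsilon_0=0.48$.

Table 1: Best attainable accuracy as $n\to\infty$, without adjoint runs

| Forward runs | Any functional of one output | One prescribed component |
|---|---|---|
| $1\ll N=O(n^{1/2})$ | $6.0\times10^{-2}$ | $6.7\times10^{-3}$ |
| $n^{1/2}\ll N=O(n^{2/3})$ | $6.7\times10^{-3}$ | $7.4\times10^{-4}$ |
| $n^{2/3}\ll N=O(n^{3/4})$ | $7.4\times10^{-4}$ | $8.2\times10^{-5}$ |

## 7 Conclusions

We have determined how far the error caused by an approximate Jacobian can be corrected with a sublinear number of forward runs and a fixed number of exact adjoint runs. For smooth, well-conditioned problems on which the PGN iteration contracts, additional forward runs do not raise the order of accuracy in the Euclidean norm. For linear functionals they raise it by $j$ at a cost of order $n^{1-1/j}$, for fixed small $\delta$ and $j$ below the order of smoothness, and no method can lower this exponent. For linear problems in standard form, the exchange between forward and adjoint runs is exact in the limit of large dimension.

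These are worst-case results for a black-box model in exact arithmetic, with the residual normalized to be of order one. They leave room for faster methods that exploit sparsity or other known structure of the Jacobian error. The effect of rounding on the difference quotients, and the growth of the constants with $p$ and $q$, have not been examined.

## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM Journal on Computing*, 47:982–1038, 2018.

[2] N.I. Achieser. *Theory of Approximation*, Ungar, New York, 1956.

[3] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021.

[4] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57:764–785, 2011.

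[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[6] P. Courtier, J.-N. Thépaut and A. Hollingsworth. A strategy for operational implementation of 4D-Var, using an incremental approach. *Quarterly Journal of the Royal Meteorological Society*, 120:1367–1387, 1994.

[7] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, North-Holland, Amsterdam, 2001.

[8] M. Dereziński, E.N. Epperly and R.A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[9] T. Elfving and P.C. Hansen. Unmatched projector/backprojector pairs: perturbation and convergence analysis. *SIAM Journal on Scientific Computing*, 40:A573–A591, 2018.

[10] S. Gratton, A.S. Lawless and N.K. Nichols. Approximate Gauss-Newton methods for nonlinear least squares problems. Numerical Analysis Report 9/04, The University of Reading, 2004. (Journal version: *SIAM Journal on Optimization*, 18:106–132, 2007. Theorem numbers refer to the report.)

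[11] D. Halikias, M.E. Hochstenbach and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.

[12] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

[13] Y. Li, H.L. Nguyen and D.P. Woodruff. On sketching matrix norms and the top singular vector. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, 2014.

[14] D.A. Lorenz, F. Schneppe and L. Tondji. Linearly convergent adjoint free solution of least squares problems by random descent. arXiv:2306.01946, 2023.

[15] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999, 2023.
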